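# Deadline-Constrained Network Control with Few Virtual Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing Lyapunov control of multi-hop networks with per-packet deadlines keeps one virtual queue per node for every possible packet lifetime, so its state grows linearly with the maximum lifetime $L$. We ask how many queues are needed. We consider one destination and average link capacities, let each queue track any fixed linear combination of the per-lifetime flow deficits, and allow a deadline margin of $\Delta$ slots and a reliability loss $\varepsilon$. Let $\delta=(\Delta+1)/L$. For $\exp(-\delta^{-1/3})\le\varepsilon\le 1/8$, the least number of queues per node that works in every network is

$$\Theta\Big(\min\Big\{L,\ \frac1\delta\sqrt{\ln\frac1\varepsilon\,\ln\frac1{\max\{\varepsilon,\delta\}}}\Big\}\Big).$$

When $\delta\le\varepsilon\to0$ and $\Delta/\ln(1/\varepsilon)\to\infty$, it is $(2/\pi+o(1))\,\delta^{-1}\ln(1/\varepsilon)$. A distributed policy attains these counts without knowing the arrival rates, at a cost arbitrarily close to, or below, the optimum without margin.

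## I. Introduction

Real-time services such as industrial control and augmented reality value a packet only if it arrives before its deadline. Operators must therefore sustain a given *timely throughput* at low resource cost, preferably through local decisions that need no traffic statistics.

Cai, Llorca, Tulino and Molisch [1], [2] addressed this problem with a flow conservation law indexed by packet lifetime. They enforce the law in a virtual network by Lyapunov drift-plus-penalty (LDP) control [4], and steer actual packets to match the virtual flow. Each node stores $L$ virtual queues and reports them to its neighbors. The recent extension [3] does the same. Other approaches solve dynamic or linear programs that are also indexed by lifetime or age [5], [6]. With microsecond slots and a 10 ms deadline, $L=10^4$.

Previous studies reduce time-indexed models mainly by rounding latencies [7], [8]. Rounding errors add up along a route, so the number of levels grows with the hop count. A randomized clock avoids this dependence, but a $K$-phase Markov clock has relative standard deviation at least $K^{-1/2}$ [9]. A relative margin $\delta$ then calls for order $\delta^{-2}$ phases.

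Two ideas from other areas are close to ours. Approximate linear programming restricts dual variables to a subspace [11]. Concentrated matrix-exponential distributions [10] outperform Markov clocks by using nonnegative trigonometric functions. To our knowledge, the number of virtual queues that the lifetime law requires has not been studied.

In this paper, we investigate this number for a single destination under average capacity constraints. Our contributions are as follows:

1. We show that a virtual flow need only conserve a few weighted sums over lifetimes. A local filter turns it into a physical flow, with a margin and a loss that do not accumulate over hops.
2. We develop a distributed policy whose number of virtual queues depends only on $\delta$ and $\varepsilon$.
3. We prove that, among all network-independent weights, this number is optimal up to a constant factor for $\exp(-\delta^{-1/3})\le\varepsilon\le1/8$. We also find the exact leading constant when $\delta\le\varepsilon\to0$ and $\Delta\gg\ln(1/\varepsilon)$.

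## II. System Model

Consider a directed graph $(\mathcal V,\mathcal E)$ in slotted time. Link $(i,j)$ has average capacity $C_{ij}$, unit cost $e_{ij}\ge0$ and integer latency $\tau_{ij}\ge1$. The model of [1] has unit latencies, and a longer link can be viewed as a chain of unit links. Our lower bounds use unit latencies only.

### A. Request Model

All packets travel to a destination $d$, which has no outgoing links. In slot $t$, node $i\ne d$ receives $a_i^{(l)}(t)$ new packets of lifetime $l\in\{1,\dots,L\}$, at most $A_{\max}$ in total. Arrivals are i.i.d. over time with means $\lambda_i^{(l)}$. Lifetimes drop by one per slot, and a packet is *timely* if it reaches $d$ with nonnegative lifetime.

### B. Admissible Policy Space

A policy is *admissible* if it sends only packets that are present and keeps the long-run expected load of each link within $C_{ij}$. It has *reliability* $\gamma\in[0,1]$ if its long-run expected timely throughput is at least $\gamma\|\boldsymbol\lambda\|_1$. We use upper limits for loads and cost, and lower limits for throughput.

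### C. Problem Formulation

Let $x_{ij}^{(l)}\ge0$ be the rate of packets entering $(i,j)$ with lifetime $l$. It is zero unless $\tau_{ij}\le l\le L$. We write $\boldsymbol x_{ij}$ for the vector of these rates, $x_{ij}$ for their sum, and $x_{\to d}=\sum_jx_{jd}$. A superscript $(\ge l)$ denotes summation over indices at least $l$. The *deficit* of node $i\neq d$ is

$$b_i^{(l)}=\sum_jx_{ij}^{(l)}-\sum_jx_{ji}^{(l+\tau_{ji})}-\lambda_i^{(l)}.\tag{1}$$

By [1, Props. 2 and 3], the least cost $J^\star$ at reliability $\gamma$ is the value of

$$\mathscr P_1:\quad\min\sum e_{ij}x_{ij}\quad\text{s.t.}\quad x_{\to d}\ge\gamma\|\boldsymbol\lambda\|_1,\quad x_{ij}\le C_{ij},\quad b_i^{(\ge l)}\le0\ \ \forall i,l.$$

The last constraints form the lifetime conservation law. Each is given one virtual queue in [1].

## III. The Compressed Problem

In this section, we replace the conservation law by $K$ equations per node and determine how small $K$ can be.

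### A. The Compressed Problem

Let $\mathcal R=\{\boldsymbol g\in\mathbb R^L:g^{(\ge l)}\ge0\ \forall l\}$. This cone is generated by dropping a packet and by holding a packet for one slot. Its dual cone consists of the nonnegative nondecreasing functions of $l$. The conservation law says that $\boldsymbol b_i+\boldsymbol g_i=0$ for some $\boldsymbol g_i\in\mathcal R$.

A *design* is a subspace $W\subseteq\mathbb R^L$. Fix a basis $\phi_1,\dots,\phi_K$ with $\|\phi_k\|_\infty\le1$. Problem $\mathscr P_W$ is $\mathscr P_1$ with the law replaced by

$$\langle\phi_k,\boldsymbol b_i+\boldsymbol g_i\rangle=0\quad(k=1,\dots,K)\quad\text{for some }\boldsymbol g_i\in\mathcal R.\tag{2}$$

*1) Virtual Queues:* Each equation in (2) needs one real-valued virtual queue (Section IV-C). The choice $W=\mathbb R^L$ recovers $\mathscr P_1$.

*2) Physical Interpretations:* A virtual node may exchange its incoming packets for any others with the same $K$ weighted sums. With weights $1$ and $l$, two packets of lifetime 5 may leave with lifetimes 2 and 8. No actual node can do this, and the exchange may recur at every hop.

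### B. Relationships Between $\mathscr P_1$ and $\mathscr P_W$

**Definition 1.** A design is *$(\Delta,\varepsilon)$-sound* if the following holds for every network, every $(\boldsymbol\lambda,\gamma)$, and every $\boldsymbol x$ feasible for $\mathscr P_W$. When each packet is given $\Delta$ extra slots, some admissible policy with link loads at most $x_{ij}$ has reliability at least $\gamma-\varepsilon$. The least dimension of a sound design is $K^\star(L,\Delta,\varepsilon)$.

Deadlines remain strict. A packet of true lifetime $l+\Delta$ is simply reported to the virtual network with *nominal* lifetime $l$. Throughout, $\Delta\ge0$ is an integer and

$$D=\Delta+1,\qquad\delta=D/L\le1/2,\qquad\eta=\max\{\varepsilon,\delta\}.$$

**Proposition 1.** For $\exp(-\delta^{-1/3})\le\varepsilon\le1/8$,

$$K^\star=\Theta\Big(\min\Big\{L,\ \delta^{-1}\sqrt{\ln(1/\varepsilon)\ln(1/\eta)}\Big\}\Big),$$

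with absolute implied constants. The upper bound holds for all $0<\varepsilon\le1/8$.

**Proposition 2.** If $\varepsilon\to0$, $\delta\le\varepsilon$ and $\Delta/\ln(1/\varepsilon)\to\infty$, then

$$K^\star=\Big(\frac2\pi+o(1)\Big)\frac{\ln(1/\varepsilon)}{\delta}.$$

**Proposition 3.** (i) $K^\star(L,\Delta,0)\ge L-\Delta$. (ii) For $\varepsilon<1/4$, $K^\star\ge\lfloor1/\delta\rfloor-1$. Part (ii) holds even if the weights may depend on the node, the topology and the capacities, but not on $\boldsymbol\lambda$.

*Proof:* The upper bounds follow from Propositions 4 and 5 below. Use the Fourier design if $\varepsilon\ge\delta$, the Gaussian design if $\varepsilon<\delta$, and $\mathbb R^L$ if it is smaller. The lower bounds are proved in Appendices D–F. ∎

By Proposition 3, the $L$ queues of [1] are essentially necessary if only one concession is made. A small margin with no loss saves at most $\Delta$ queues, and a loss below $1/4$ with no margin saves at most one. By Proposition 1, the two concessions together remove the dependence on $L$ at fixed $\delta$. The price of reliability is $\ln(1/\varepsilon)$ until $\varepsilon$ reaches $\delta$, and beyond that point it grows only as $\sqrt{\ln(1/\varepsilon)}$.

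**Remark 1.** The lower bounds concern virtual networks of the form (2), in the worst case over networks. They do not cover other architectures, such as resource pricing combined with a dynamic program [5].

## IV. Proposed Control Policy

In this section, we choose the weights, convert virtual flows into physical ones, and compute the virtual flows online.

### A. Choice of Weights

**Definition 2.** Let $P=L+D$. A *threshold family* consists of functions $m_1,\dots,m_P$ on $\{1,\dots,L\}$ such that:

- **(T1)** $1\ge m_1\ge\dots\ge m_P\ge0$, and each $m_\theta$ is nondecreasing;
- **(T2)** $m_{\theta+1}(l+1)\ge m_\theta(l)$ for $\theta<P$ and $l<L$;
- **(T3)** $m_\theta(l)\ge1-\varepsilon/2$ for $\theta\le l$, and $m_\theta(l)\le\varepsilon/2$ for $\theta\ge l+D$.

The indicators $\mathbb I\{l\ge\theta\}$ form such a family and span $\mathbb R^L$. Condition (T2) holds with no error term, which is what prevents accumulation over hops.

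**Proposition 4.** Let $0<\varepsilon\le1/8$.

(i) *Fourier design.* If $z>0$ and $e^z-1\ge80z/\varepsilon$, some threshold family spans a space of dimension at most

$$2\lceil z(1+1/\delta)/\pi\rceil+2\lfloor1+1/\delta\rfloor.\tag{3}$$

One may take $z=\ln(1/\varepsilon)+\ln\ln(1/\varepsilon)+O(1)$.

(ii) *Gaussian design.* Some threshold family spans a space of dimension $O\big(\delta^{-1}\sqrt{\ln(1/\delta)\ln(1/(\varepsilon\delta))}\big)$.

*Proof:* See Appendix A. ∎

### B. Flow Matching

Given any $\boldsymbol x\succeq0$ and $\boldsymbol\lambda$, define the filtered rates

$$y_{ij}^{(\theta)}=\langle m_\theta-m_{\theta+1},\boldsymbol x_{ij}\rangle\quad(\tau_{ij}\le\theta<P),\qquad\tilde\lambda_i^{(\theta)}=\langle m_\theta-m_{\theta+1},\boldsymbol\lambda_i\rangle\quad(1\le\theta<P),$$

and set them to zero for other $\theta$. With $y_{i\to}^{(\theta)}=\sum_jy_{ij}^{(\theta)}$, define the supply and the largest shortfall of node $i$ by

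$$s_i(\theta)=\sum_jy_{ji}^{(\ge\theta+\tau_{ji})}+\tilde\lambda_i^{(\ge\theta)},\qquad\beta_i=\max_{1\le\theta\le P}\big[y_{i\to}^{(\ge\theta)}-s_i(\theta)\big]\ge0.$$

A new packet of nominal lifetime $l$ draws a *tag* $\theta\in\{1,\dots,l+\Delta\}$ with probability $m_\theta(l)-m_{\theta+1}(l)$. It is dropped with the remaining probability. Tags decrease by one per slot and expire like lifetimes. A packet with tag $\theta$ at node $i$ is sent to $j$ with probability

$$\alpha_i^{(\theta)}(j)=\frac{y_{ij}^{(\theta)}}{\beta_i+s_i(\theta)-y_{i\to}^{(\ge\theta+1)}}\qquad(0/0=0),\tag{4}$$

and waits otherwise. This is the randomized rule of [1] applied to the filtered flow. The added term $\beta_i$ keeps it well defined when conservation fails.

**Proposition 5.** For any threshold family and any $\boldsymbol x\succeq0$, rule (4) has link loads at most $x_{ij}$. With margin $\Delta$, its timely throughput is at least

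$$\Big(1-\frac\varepsilon2\Big)x_{\to d}-\frac\varepsilon2\|\boldsymbol\lambda\|_1-\sum_{i\ne d}\max_\theta\langle m_\theta,\boldsymbol b_i\rangle.\tag{5}$$

Consequently, every design containing a threshold family is $(\Delta,\varepsilon)$-sound.

*Proof:* See Appendix B. ∎

### C. Solution to the Virtual Network Problem

In each slot we choose virtual flows $\boldsymbol\nu(t)\succeq0$ with $\nu_{ij}(t)\le C_{ij}$, and virtual drops $\boldsymbol g_i(t)\succeq0$ of total size at most $A_{\max}$. Let $\boldsymbol b_i(t)$ be (1) evaluated at $\boldsymbol\nu(t)$ and $\boldsymbol a(t)$. Starting from zero, the queues evolve as

$$U_{i,k}(t+1)=U_{i,k}(t)+\langle\phi_k,\boldsymbol b_i(t)+\boldsymbol g_i(t)\rangle,$$

$$U_d(t+1)=\max\{0,\ U_d(t)+\gamma\|\boldsymbol a(t)\|_1-\nu_{\to d}(t)\}.$$

For $i\ne d$, set $\pi_i(l)=\sum_kU_{i,k}(t)\phi_k(l)$ and $\pi_i(0)=0$. Set $\pi_d\equiv U_d(t)$. Given $V>0$, link $(i,j)$ finds the lifetime $l\in[\tau_{ij},L]$ maximizing

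$$-Ve_{ij}-\pi_i(l)+\pi_j(l-\tau_{ij}),$$

and assigns it rate $C_{ij}$ if this weight is positive. Node $i$ drops $A_{\max}$ virtual packets of the lifetime minimizing $\pi_i$ if that minimum is negative.

At times $t=1,4,9,\dots$, the nodes recompute (4) from the empirical averages $\bar{\boldsymbol\nu}(t)$ and $\hat{\boldsymbol\lambda}(t)$ over slots $0,\dots,t-1$. Actual packets in flight at an update are discarded.

Since $m_\theta\in W$, a node needs only $K$ running sums for its arrivals and for each incident link. It sends $K$ queue values to its neighbors. As in [1], the destination also needs the total arrival count. The saving is in control state and signaling: each link still maximizes over up to $L$ lifetimes.

### D. Performance Analysis

**Proposition 6.** Suppose that $\mathscr P_1$ is feasible for the nominal lifetimes and that $W$ contains a threshold family. With margin $\Delta$, the proposed policy is admissible, has reliability at least $\gamma-\varepsilon$, and has cost at most $J^\star+B/V$, where

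$$2B=K\sum_{i\ne d}\Big(2A_{\max}+\sum_jC_{ij}+\sum_jC_{ji}\Big)^2+\Big(|\mathcal V|A_{\max}+\sum_jC_{jd}\Big)^2.$$

*Proof:* See Appendix C. ∎

## V. Numerical Illustration

The table evaluates (3) with $z=14$ and $z=19$. The entries are guaranteed queue counts for any network and any slot length. They are not simulation results.

| Relative margin $\delta$ | $\varepsilon=10^{-3}$ | $\varepsilon=10^{-5}$ |
|---|---|---|
| 10% | 122 | 156 |
| 5% | 230 | 298 |
| 1% | 1104 | 1424 |

For $L=10^4$, a 10% margin and a 0.1% loss reduce the count from 10,000 to 122. If all routes are known to have very few hops, rounding the latencies can be competitive.

## VI. Conclusion

We studied how many linear virtual queues are needed to enforce lifetime conservation under average capacities. Fourier and Gaussian weights, followed by a local filter, give a distributed policy whose queue count is independent of the network and of the time resolution. The count is order-optimal for $\exp(-\delta^{-1/3})\le\varepsilon\le1/8$. For smaller positive $\varepsilon$, our upper bounds remain valid, but we have no matching converse. Peak capacity constraints also remain open.

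## Appendix A: Proof of Proposition 4

### 1) Fourier design

Let $M=\lfloor P/D\rfloor$, $n=\lceil zP/(\pi D)\rceil$, $\omega_u=2\pi(u-\Delta/2)/P$ and $\bar\omega=\pi(\Delta+2)/P<\pi$. With $T_n$ the Chebyshev polynomial, put

$$\kappa(u)=T_n\Big(\frac{\cos(\omega_u/2)}{\cos(\bar\omega/2)}\Big)^2\Big(\frac{\sin(M\omega_u/2)}{M\sin(\omega_u/2)}\Big)^2.$$

This is a squared Dolph–Chebyshev pattern [12] times a Fejér kernel. It is a nonnegative trigonometric polynomial in $\omega_u$ of degree less than $n+M$, so it has period $P$ in $u$. Let

$$S_{\rm in}=\sum_{u=0}^{\Delta}\kappa(u),\qquad S_{\rm out}=\sum_{u=D}^{P-1}\kappa(u)=\sum_{u=-L}^{-1}\kappa(u).$$

For $D\le u<P$ we have $\omega_u\in[\bar\omega,2\pi-\bar\omega]$, so the first factor is at most 1. The second factor sums to $P/M$ over a period. Hence $S_{\rm out}\le P/M\le2D$.

Now let $u=j-1$ with $1\le j\le\lceil D/2\rceil$, so that $\bar\omega-|\omega_u|=2\pi j/P$. By the cosine addition formula, the argument of $T_n$ is at least $\sec(\pi j/P)\ge\cosh(\pi j/P)$. The first factor is therefore at least $e^{2zj/D}/4$. The second is at least $4/\pi^2$, because $M|\omega_u|/2\le\pi/2$. Thus

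$$S_{\rm in}\ge\frac1{\pi^2}\int_0^{D/2}e^{2zv/D}\,dv=\frac{D(e^z-1)}{2\pi^2z},\qquad\frac{S_{\rm out}}{S_{\rm in}}\le\frac{40z}{e^z-1}\le\frac\varepsilon2.$$

Define

$$m_\theta(l)=\frac1{S_{\rm in}+2S_{\rm out}}\sum_{u=\theta-l}^{P-1}\kappa(u).$$

Conditions (T1) and (T3) follow, and (T2) holds with equality. Summing geometric series shows that $m_\theta$ lies in the span of $1$, $l$, $\cos(2\pi kl/P)$ and $\sin(2\pi kl/P)$ for $1\le k<n+M$. This gives (3).

### 2) Gaussian design

We use the fact that smoothing a lattice Gaussian gives a nearly Gaussian density, as in [13]. Put

$$\sigma=c_1\sqrt{\ln(1/\delta)},\qquad\zeta=c_2\sigma\sqrt{\ln(1/(\varepsilon\delta))},\qquad h=D/(4\zeta),$$

where first $c_1$ and then $c_2$ are chosen as large absolute constants. In particular $\sigma\ge1$. Let $n_\sigma$ be the $N(0,\sigma^2)$ density and $Q$ the standard normal tail. Poisson summation gives

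$$Z_\sigma(v):=\sum_{k\in\mathbb Z}n_\sigma(k-v)=1+2\sum_{j\ge1}e^{-2\pi^2\sigma^2j^2}\cos2\pi jv.$$

Define

$$p_k(v)=\frac{n_\sigma(k-v)}{Z_\sigma(v)},\qquad H(s,v)=\sum_{k\in\mathbb Z}p_k(v)\,Q\Big(\frac{s-k}\sigma\Big).$$

Completing the square yields

$$H(s,v)=\int_{s-v}^\infty n_{\sqrt2\sigma}(u)R(v+u,v)\,du,\qquad R(s,v)=\frac{Z_{\sigma/\sqrt2}((s+v)/2)}{Z_\sigma(v)}.$$

Write $\partial=\partial_s+\partial_v$. Both $|R-1|$ and $|\partial R|$ are $O(e^{-\pi^2\sigma^2})$, hence at most $\rho=\delta/(40\sigma)$.

The derivative $\partial H$ is the last integral with $\partial R$ in place of $R$. Over the whole real line that integral vanishes, since $H(-\infty,v)=1$. Bounding the smaller tail gives

$$|\partial H|\le\rho\,Q\Big(\frac{|s-v|}{\sqrt2\sigma}\Big)\le\rho\sqrt\pi\sigma\,n_{\sqrt2\sigma}(s-v).$$

Also $-\partial_sH\ge(1-\rho)n_{\sqrt2\sigma}(s-v)$. Therefore

$$\big(\partial_s+(1+\tfrac\delta4)\partial_v\big)H=(1+\tfrac\delta4)\partial H-\tfrac\delta4\partial_sH\ge0.$$

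With $s_\theta=(\theta-D/2)/h$ and $v_l=(1+\delta/4)l/h$, the values $H(s_\theta,v_l)$ thus satisfy (T2) for every integer $\theta$. If $\theta\le l$, then $s_\theta-v_l\le-\zeta$ and $1-H\le e^{-\zeta^2/(4\sigma^2)}$. If $\theta\ge l+D$, then $s_\theta-v_l\ge\zeta$ and $H\le e^{-\zeta^2/(4\sigma^2)}$.

It remains to truncate the sum. Let $E$ be the part of $H$ with $k\notin[-\zeta,v_L+\zeta]$. For $0\le v\le v_L$, the function $E$ and its first partial derivatives are

$$O\Big(\sum_{|k-v|>\zeta}\big(1+|k-v|/\sigma^2\big)n_\sigma(k-v)\Big)=O\big(e^{-\zeta^2/(4\sigma^2)}\big)=O\big((\varepsilon\delta)^{c_2^2/4}\big).$$

Note that $1/h=4\zeta/(\delta L)$. For large $c_2$, the step $(\theta,l)\to(\theta+1,l+1)$ therefore changes $E$ by at most $\varepsilon/(4L)$, and $E+e^{-\zeta^2/(4\sigma^2)}\le\varepsilon/4$. Set

$$m_\theta(l)=\Big(1-\frac\varepsilon4\Big)(H-E)(s_\theta,v_l)+\frac{\varepsilon l}{4L}.$$

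These functions lie in $[0,1]$, decrease in $\theta$, and satisfy (T3). The linear term restores (T2) for every integer $\theta$. Monotonicity in $l$ follows from $m_\theta(l+1)\ge m_{\theta+1}(l+1)\ge m_\theta(l)$. The family lies in the span of $l$ and the $O(\zeta/\delta)$ retained functions $p_k(v_l)$. ∎

## Appendix B: Proof of Proposition 5

By the definition of $\beta_i$, the denominator $p_i(\theta)$ of (4) is at least $y_{i\to}^{(\theta)}$. So (4) defines valid probabilities.

For the analysis, enlarge the packet population in two ways. Allow all tags $\theta<P$ at birth, and inject dummy packets of tag $P-1$ at rate $\beta_i$ at node $i$. We have $p_i(P-1)=\beta_i+\tilde\lambda_i^{(P-1)}$ and

$$p_i(\theta)=p_i(\theta+1)-y_{i\to}^{(\theta+1)}+\sum_jy_{ji}^{(\theta+\tau_{ji})}+\tilde\lambda_i^{(\theta)}.$$

By downward induction on $\theta$, packets with tag $\theta$ are present at $i$ at rate $p_i(\theta)$, and enter $(i,j)$ at rate $y_{ij}^{(\theta)}$.

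The actual packets are a subpopulation, so their loads are at most $\sum_\theta y_{ij}^{(\theta)}\le x_{ij}$. Their tags never exceed their true lifetimes. Hence the timely throughput is at least

$$y_{\to d}-\sum_i\beta_i-\sum_{i,l}\lambda_i^{(l)}\big(m_{l+D}(l)-m_P(l)\big).\tag{6}$$

Put $m_\theta=m_P$ for $\theta>P$. By (T1) and (T2), $m_{\theta+\tau}(l+\tau)\ge m_\theta(l)$ whenever $l+\tau\le L$. Thus

$$y_{ji}^{(\ge\theta+\tau_{ji})}=\langle m_{\theta+\tau_{ji}}-m_P,\boldsymbol x_{ji}\rangle\ge\sum_lm_\theta(l)x_{ji}^{(l+\tau_{ji})}-\langle m_P,\boldsymbol x_{ji}\rangle.$$

We also have $y_{ij}^{(\ge\theta)}\le\langle m_\theta-m_P,\boldsymbol x_{ij}\rangle$ and $\tilde\lambda_i^{(\ge\theta)}=\langle m_\theta-m_P,\boldsymbol\lambda_i\rangle$. Together these give

$$\beta_i\le\max_\theta\langle m_\theta,\boldsymbol b_i\rangle+\Big\langle m_P,\ \boldsymbol\lambda_i+\sum_j\boldsymbol x_{ji}-\sum_j\boldsymbol x_{ij}\Big\rangle.$$

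Summed over $i\ne d$, the last term telescopes to $\sum_i\langle m_P,\boldsymbol\lambda_i\rangle-\sum_j\langle m_P,\boldsymbol x_{jd}\rangle$. Since $y_{\to d}=\sum_j\langle m_{\tau_{jd}}-m_P,\boldsymbol x_{jd}\rangle$, all terms in $m_P$ cancel in (6). Applying (T3) gives (5).

Finally, if (2) holds and $m_\theta\in W$, then $\langle m_\theta,\boldsymbol b_i\rangle=-\langle m_\theta,\boldsymbol g_i\rangle\le0$ by (T1). For $\boldsymbol x$ feasible in $\mathscr P_W$, (5) is then at least $(\gamma-\varepsilon)\|\boldsymbol\lambda\|_1$. ∎

## Appendix C: Proof of Proposition 6

Realize an optimal solution of $\mathscr P_1$ by rule (4) with the indicator family. Remove all waiting from the trajectories of delivered packets, and drop all other packets at birth. The resulting rates $\boldsymbol x^\star$ are still optimal. They satisfy $\boldsymbol b_i+\boldsymbol g_i^\star=0$ with $0\preceq\boldsymbol g_i^\star\preceq\boldsymbol\lambda_i$, so $(\boldsymbol x^\star,\boldsymbol g^\star)$ is an allowed virtual decision in every slot.

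Given the past, the expected increment of $\frac12\|\boldsymbol U\|_2^2$ plus $V\sum e_{ij}\nu_{ij}$ is at most

$$B+V\sum e_{ij}\nu_{ij}+\sum_{i\ne d}\langle\pi_i,\boldsymbol b_i+\boldsymbol g_i\rangle+U_d\big(\gamma\|\boldsymbol\lambda\|_1-\nu_{\to d}\big),$$

where $\boldsymbol b_i$ is evaluated at $\boldsymbol\nu$ and $\boldsymbol\lambda$. The algorithm minimizes this expression, and $(\boldsymbol x^\star,\boldsymbol g^\star)$ makes it at most $B+VJ^\star$. Summing over slots gives

$$\mathbb E\|\boldsymbol U(t)\|_2^2\le2(B+VJ^\star)t,\qquad\mathbb E\sum e_{ij}\bar\nu_{ij}(t)\le J^\star+B/V.$$

The queue recursions imply, for a constant $c$ depending only on the basis and the threshold family,

$$\langle m_\theta,\bar{\boldsymbol b}_i\rangle\le\langle m_\theta,\bar{\boldsymbol b}_i+\bar{\boldsymbol g}_i\rangle\le c\|\boldsymbol U(t)\|_2/t,\qquad\bar\nu_{\to d}\ge\gamma\|\hat{\boldsymbol\lambda}\|_1-U_d(t)/t.$$

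Apply Proposition 5 to $(\bar{\boldsymbol\nu},\hat{\boldsymbol\lambda})$ at an update time $t$. Later arrivals are independent of the resulting rule, and each packet crosses at most $P$ links. Running that rule at rates $\boldsymbol\lambda$ therefore changes its throughput and each load by at most $P\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda\|_1$.

All these error terms have expectation $O(t^{-1/2})$. Each update discards at most $P$ slots of arrivals, while the intervals between updates have length $\Theta(\sqrt t)$. Averaging over intervals proves all three claims. ∎

## Appendix D: Dual Certificates and Proof of Proposition 3

For a vector $v$, let $\nabla v$ be its vector of consecutive differences.

**Lemma 1.** Let $W$ be $(\Delta,\varepsilon)$-sound with dimension $K$ and $\varepsilon<1/2$. Let $h,r,N$ be positive integers with $rh\ge D$, $r<N$ and $Nh\le L$. Then there are $N\times N$ matrices $F$ and $G$, with rows $F_j$ and $G_j$, such that:

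(a) $\operatorname{rank}F\le K$ and $\sum_j\|\nabla F_j-\nabla G_j\|_1\le4\varepsilon N$.

(b) For $j>r$, $G_j(k)=\psi_j(j-k)$, where $\psi_j$ is nonincreasing on $\mathbb Z$, equals $1$ for $u\le0$, and equals $2\varepsilon$ for $u\ge r$. Moreover, $\psi_j\le\psi_{j+1}$.

*Proof:* Take a line of $T=Nh$ nodes, with node $t$ lying $t$ unit links from $d$. Node $T$ receives packets of lifetime $T-D$ at rate $1/2$. Each of the nodes $h,2h,\dots,Nh$ receives packets of lifetime $T$ at rate $1/(2N)$.

The first class cannot be delivered even with the margin, so no policy has reliability above $1/2$. The capacities may be chosen as large as we wish. Soundness therefore implies that the maximum of $x_{\to d}$ subject only to (2) is at most $1/2+\varepsilon$.

This linear program is feasible, with $\boldsymbol x=0$. Its Lagrangian is $x_{\to d}-\sum_t\langle f_t,\boldsymbol b_t+\boldsymbol g_t\rangle$ with $f_t\in W$. Duality gives nonnegative nondecreasing $f_1,\dots,f_T\in W$ with

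$$f_1\ge1,\qquad f_{t+1}(l+1)\ge f_t(l),\qquad f_T(T-D)+\frac1N\sum_{j=1}^N\big(f_{jh}(T)-1\big)\le2\varepsilon.\tag{7}$$

In particular $f_t(l)\ge1$ for $l\ge t$, so every term on the left of the last inequality is nonnegative. It follows that $f_t(l)\le2\varepsilon$ for $l\le t-D$.

Let $F_j(k)=f_{jh}(kh)$, and obtain $G$ by clipping the entries of $F$ to $[2\varepsilon,1]$. Clipping preserves order, which gives (b). Each row $F_j-G_j$ is nondecreasing with values in $[-2\varepsilon,F_j(N)-1]$. Together with (7), this gives (a). ∎

**Remark 2.** The lemma, and hence Propositions 1 and 2, also hold if each node in an unlimited supply has its own design, fixed before the nodes are connected. Indeed, some sequence of these subspaces, restricted to the grid, converges. Build the line from ever later members of that sequence. The matrices $F$ are bounded by (7), and any limit point has rank at most $K$.

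*Proof of Proposition 3(i):* Use (7) with $h=1$, $r=D$, $T=L$ and $\varepsilon=0$. Let $l_t$ be the first lifetime at which $f_t$ is positive. Then $l_1=1$, $l_{t+1}\le l_t+1$ and $l_L\ge L-\Delta$. So $l_t$ takes every value in $\{1,\dots,L-\Delta\}$. Functions with distinct $l_t$ are linearly independent. ∎

*Proof of Proposition 3(ii):* Let $N=\lfloor1/\delta\rfloor$, and choose $c>1$ with $\varepsilon'=\varepsilon+1/(c-1)<1/4$. Join one source to $d$ by $N$ disjoint chains, where chain $j$ has latency $jD$ and capacity $c^j$. Let $W$ be the design at the source.

Fix $2\le j\le N$. Let packets arrive at total rate $c^j$, half with lifetime $(j-1)D$ and half with lifetime $L$. Even with the margin, the first half can use only chains $1,\dots,j-1$. So no policy has reliability above $1/2+1/(c-1)$.

Consider virtual flows that use only chain $j$, start with lifetime at least $jD$, and are forwarded at once by the relays. Such a flow can be scaled down to fit the capacity, by moving the excess into $\boldsymbol g$ at the source. Soundness therefore bounds its rate under (2) by $(1/2+\varepsilon')c^j$. Duality gives a nonnegative nondecreasing $f_j\in W$ with

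$$f_j(jD)\ge1,\qquad f_j((j-1)D)+f_j(L)\le1+2\varepsilon'.$$

The matrix with entries $f_j(kD)-f_j((k-1)D)$, for $2\le j,k\le N$, is nonnegative. Its diagonal entries are at least $1-2\varepsilon'$, and its off-diagonal row sums are at most $2\varepsilon'$. It is strictly diagonally dominant, so $\dim W\ge N-1$. ∎

## Appendix E: Lower Bound in Proposition 1

We use Mahler's inequality [14]. If $p$ and $q$ are polynomials and $\|\cdot\|_1$ is the sum of the absolute values of the coefficients, then

$$\|pq\|_1\ge2^{-\deg p-\deg q}\|p\|_1\|q\|_1.\tag{8}$$

Let $\Lambda=\ln(1/\varepsilon)\le\delta^{-1/3}$ and $\Gamma=\ln(1/\eta)$. The hypothesis forces $\delta\le1/8$. If $\Gamma$ is bounded by an absolute constant, so is $\Lambda$, and Proposition 3(ii) suffices. Assume then that $\Gamma$ is large, so that $\varepsilon$ and $\delta$ are both small. Put

$$w_0=\lfloor\Gamma/70\rfloor,\qquad r=\min\big\{D,\lfloor\sqrt{\Lambda w_0/70}\rfloor\big\},\qquad w=\min\{w_0,r\}.$$

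Apply Lemma 1 with $h=\lceil D/r\rceil$ and $N=\lfloor L/h\rfloor$. These choices give

$$1\le w\le r\le r^2/w\le\Lambda/70,\qquad N\ge r/(4\delta).$$

We show that $K\ge N/64$. This proves the claim, since $r=\Omega(\min\{D,\sqrt{\Lambda\Gamma}\})$.

*1) Blocks with nearly constant profile.* Form blocks of rows $j_0\le j<j_0+r$, for $j_0=r+1,3r+1,\dots$. There are $\lfloor N/(2r)\rfloor\ge N/(4r)\ge1/(16\delta)$ of them. Vectors $\nabla G_j$ from different blocks have disjoint supports.

Each term of $\sum_{0<u<r}\ln\psi_j(u)$ is nondecreasing in $j$, and the sum grows by at most $r\Lambda$ in total. In at least half of the blocks it grows by at most $32r\Lambda\delta\le1$. Call these blocks *good*. In a good block,

$$\psi_{j_0}\le\psi_j\le(1+\rho)\psi_{j_0},\qquad\rho=64r\Lambda\delta.$$

Since $w\le\ln(1/\delta)/70$ and $\delta$ is small,

$$8\rho r\,16^w\le8w\,16^w\delta^{1/3}\le1.\tag{9}$$

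*2) Tilting the profile into a narrow bump.* Fix a good block. Put $\chi_j=\psi_j-2\varepsilon$ and $\chi=\chi_{j_0}$. For $s\ge0$, let $u(s)\in[0,r)$ maximize $e^{su}\chi(u)$ over $u\in\mathbb Z$. Then $u(s)$ is nondecreasing in $s$.

The differences $u(s+5)-u(s-5)$, for $s=5,10,\dots,5\lceil2r/w\rceil$, sum to at most $2r$. So for one such $s$, the points $u_\pm=u(s\pm5)$ satisfy $u_+-u_-\le w$. For this $s$ we have $sr\le15r^2/w\le\Lambda/4$.

Let $\tilde\chi_j(u)=e^{su}\chi_j(u)$, $\tilde\chi=\tilde\chi_{j_0}$ and $\mu=\max\tilde\chi\ge1/2$. The maximality of $u_\pm$ gives

$$\tilde\chi(u_++k)\le\mu e^{-5k},\qquad\tilde\chi(u_--k)\le\mu e^{-5k}\qquad(k\ge0).$$

Let $p$ equal $\tilde\chi$ on $[u_--w,u_++w]$ and zero elsewhere. Then $\|p\|_1\ge\mu$ and $\|\tilde\chi-p\|_1\le\mu16^{-w}/4$. For each row $j$ of the block, (9) gives

$$\|\tilde\chi_j-\tilde\chi\|_1\le\rho r(\mu+2\varepsilon e^{sr})\le2\rho r\mu\le\mu16^{-w}/4.$$

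*3) Independence within a block.* Select the rows with $(j-j_0)\bmod4w<w$. There are at least $r/4$ of them, in runs of at most $w$ consecutive rows. The translates $p(j-\cdot)$ from different runs have disjoint supports.

Apply (8) to each run, with degrees at most $3w$ and $w-1$, and subtract the two errors above. For any coefficients $c_j$ on the selected rows, we get

$$\sum_{k\in\mathbb Z}\Big|\sum_jc_j\tilde\chi_j(j-k)\Big|\ge\frac\mu2\,16^{-w}\|c\|_1\ge\frac14\,16^{-w}\|c\|_1.\tag{10}$$

Given coefficients $c'_j$, take $c_j=c'_je^{-s(j-j_0)}$, so that $\|c\|_1\ge e^{-sr}\|c'\|_1$. The inner sum in (10) becomes $e^{-s(k-j_0)}S(k)$, where $S(k)=\sum_jc'_j\chi_j(j-k)$.

The function $S$ vanishes for $k\le j_0-r$ and is constant for $k\ge j_0+r-1$. Hence the left side of (10) is at most $e^{sr}\max|S|$, and $\max|S|\le\|\sum_jc'_j\nabla G_j\|_1$. Therefore

$$\Big\|\sum_jc'_j\nabla G_j\Big\|_1\ge\tfrac14\,16^{-w}e^{-2sr}\|c'\|_1\ge e^{-35r^2/w}\|c'\|_1\ge\sqrt\varepsilon\,\|c'\|_1.\tag{11}$$

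*4) Combining the blocks.* Because the supports are disjoint, (11) holds jointly for the selected rows of all good blocks. These number at least $N/32$. By Lemma 1(a), at most $4\sqrt\varepsilon N\le N/64$ rows have $\|\nabla F_j-\nabla G_j\|_1\ge\sqrt\varepsilon$. On the remaining selected rows, (11) shows that the vectors $\nabla F_j$ are linearly independent. Hence $K\ge N/64$. ∎

## Appendix F: Lower Bound in Proposition 2

The argument is a time–bandwidth dimension count in the spirit of [16]. It uses two published results.

- *Sharp Remez inequality* [15, Thm. 1.2]. Suppose a polynomial $p$ of degree at most $n$ satisfies $|p|\le1$ on a subset of the unit circle of measure at least $2\pi-s$, where $0<s<2\pi$. Then $|p|\le T_n(\sec(s/4))$ on the whole circle.
- *Mirsky's theorem* [17]. If $\operatorname{rank}Y\le K$, the singular values of $X$ beyond the $K$ largest sum to at most the nuclear norm of $X-Y$.

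The nuclear norm of a matrix is at most the sum of the absolute values of its entries.

Let $\Lambda=\ln(1/\varepsilon)$. Apply Lemma 1 with $h=\lceil D/\Lambda^2\rceil$, $r=\lceil D/h\rceil$ and $N=\lfloor L/h\rfloor$. The hypotheses give

$$r/\Lambda\to\infty,\qquad r\le\Lambda^2+1,\qquad N=(1+o(1))r/\delta,\qquad N/r^2\to\infty.$$

*1) Few singular values are large.* Let $q=r^2$. For $1\le i<\lfloor N/q\rfloor$, let block $i$ consist of the columns $iq<k\le(i+1)q$ and the rows $iq+r<j\le(i+1)q$. For such a row, the increments $G_j(k)-G_j(k-1)$ vanish outside the columns of its block.

Form a block-diagonal matrix $X$ from these increments, after replacing each $\psi_j$ by the profile of the first row of its block. Each $\psi_j(u)$ is monotone in $j$ and lies in $[0,1]$. So the replacement changes the entries by at most $2qr$ in total absolute value.

By Lemma 1(a) and $\delta\le\varepsilon$, the matrix $X$ is within $4\varepsilon N+2r^3=O(\varepsilon r^2N)$ of a matrix of rank at most $K$ in nuclear norm. Put $\xi=\varepsilon r^3$, which tends to zero. By Mirsky's theorem, $X$ has at most $K+O(N/r)$ singular values above $\xi$.

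*2) Many singular values are large.* Each block of $X$ consists of $q-r$ rows of a $q\times q$ circulant matrix. The singular values of that circulant are $|p(e^{2\pi\mathrm ik/q})|$, where $p$ has degree less than $r$ and $p(1)=1-2\varepsilon\ge1/2$.

Let $s>0$ be the measure of the part of the unit circle where $|p|>\xi$. Unless $s=2\pi$, the Remez inequality applied to $p/\xi$ gives

$$\frac1{2\xi}\le T_r\Big(\sec\frac s4\Big)\le\Big(\sec\frac s4+\tan\frac s4\Big)^r.$$

Now $\ln(1/(2\xi))=(1-o(1))\Lambda=o(r)$. The function $\ln(\sec x+\tan x)$ is increasing and equals $x+O(x^3)$ near zero. So in every case, and uniformly over blocks,

$$s\ge(4-o(1))\Lambda/r.$$

The set where $|p|>\xi$ is a union of at most $r$ arcs, because $|p|^2-\xi^2$ is a nonzero trigonometric polynomial of degree less than $r$. It therefore contains at least $qs/(2\pi)-r$ of the $q$-th roots of unity. By interlacing, deleting $r$ rows removes at most $r$ singular values above $\xi$. Each block thus has at least $(2/\pi-o(1))\Lambda r$ of them.

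There are $(1-o(1))N/r^2$ blocks. Comparing with step 1,

$$K\ge\Big(\frac2\pi-o(1)\Big)\frac{\Lambda N}r-O\Big(\frac Nr\Big)=\Big(\frac2\pi-o(1)\Big)\frac\Lambda\delta.\qquad∎$$

## References

[1] Y. Cai, J. Llorca, A. M. Tulino, and A. F. Molisch, "Optimal cloud network control with strict latency constraints," *Proc. IEEE ICC*, 2021. arXiv:2205.15556.

[2] Y. Cai, J. Llorca, A. M. Tulino, and A. F. Molisch, "Ultra-reliable distributed cloud network control with end-to-end latency constraints," arXiv:2205.02427, 2022.

[3] C.-W. Huang, J. Llorca, A. M. Tulino, and A. F. Molisch, "Resilient and reliable cloud network control for mission-critical latency-sensitive service chains," arXiv:2511.21960, 2025.

[4] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[5] R. Singh and P. R. Kumar, "Throughput optimal decentralized scheduling of multihop networks with end-to-end deadline constraints: Unreliable links," *IEEE Trans. Autom. Control*, vol. 64, 2019.

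[6] C. Tsanikidis and J. Ghaderi, "Near-optimal packet scheduling in multihop networks with end-to-end deadline constraints," arXiv:2310.19077, 2023.

[7] R. Hassin, "Approximation schemes for the restricted shortest path problem," *Math. Oper. Res.*, vol. 17, 1992.

[8] L. Fleischer and M. Skutella, "Quickest flows over time," *SIAM J. Comput.*, vol. 36, 2007.

[9] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, 1987.

[10] G. Horváth, I. Horváth, and M. Telek, "High order concentrated matrix-exponential distributions," *Stochastic Models*, vol. 36, 2020.

[11] D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Oper. Res.*, vol. 51, 2003.

[12] C. L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level," *Proc. IRE*, vol. 34, 1946.

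[13] C. Peikert, "An efficient and parallel Gaussian sampler for lattices," *Proc. CRYPTO*, 2010.

[14] K. Mahler, "An application of Jensen's formula to polynomials," *Mathematika*, vol. 7, 1960.

[15] S. Tikhonov and P. Yuditskii, "Sharp Remez inequality," *Constr. Approx.*, vol. 52, 2020. arXiv:1809.09726.

[16] H. J. Landau and H. O. Pollak, "Prolate spheroidal wave functions, Fourier analysis and uncertainty, III," *Bell Syst. Tech. J.*, vol. 41, 1962.

[17] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, 1960.
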